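# How much of the Lasso's efficiency gain over OLS is free? The exact frontier with many controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of controls satisfies $p/n\to\kappa\in(0,1)$, Lasso-based methods reduce the variance of a treatment effect estimate by a fraction $\kappa$ under sparsity, but can be severely biased otherwise. We determine how much of this gain is available to procedures that remain safe for all coefficient vectors. In the Gaussian linear model, we derive the exact asymptotic frontier between worst-case mean squared error and mean squared error under sparsity. More than 90% of the gain is available to an estimator that beats OLS at every parameter value. For valid one-sided tests, the share is exactly one half. For confidence intervals that are never longer than the OLS interval, it tends to one half at high confidence levels. These shares hold whenever the number $k$ of relevant controls is $o(\sqrt n)$, and they drop to zero when $k/\sqrt n\to\infty$.

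**Keywords:** Lasso, post double Lasso, OLS, omitted variable bias, many controls, efficiency bound

**JEL codes:** C13, C21, C52, C55

## 1 Introduction

Post double Lasso (Belloni et al., 2014) is routinely applied to regressions that could also be estimated by OLS with all controls, in the hope of greater precision. Wüthrich and Zhu (2023) show that the controls it fails to select can cause an omitted variable bias (OVB) of several standard errors. They find that OLS is reliable but less precise, and they describe the choice as a trade-off. This paper determines the terms of that trade-off over all procedures.

We work in their model,
$$Y=D\alpha+X\beta+\eta,\qquad D=X\gamma+v. \tag{1}$$
Here $Y$ and $D$ are the $n$-vectors of outcomes and treatments, $X$ is an $n\times p$ matrix of controls, and $p/n\to\kappa\in(0,1)$. Suppose that only $k=o(n)$ controls matter. An oracle who knows them has $1-\kappa$ times the mean squared error (MSE) of OLS. Post double Lasso matches the oracle when $k\log p=o(\sqrt n)$. We ask what share of this gain can be obtained without risking anything if sparsity fails.

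Our first result is the exact frontier for estimation. Suppose an estimator must have at most $1+\kappa t$ times the MSE of OLS for all $\beta$ and $\gamma$. Then the smallest attainable MSE ratio under sparsity is
$$1-\kappa+\kappa\, r(t),$$
where $r(t)$ is the value of a three-dimensional Gaussian problem that does not depend on $\kappa$ or $X$. We prove that $0.003<r(0)<0.095$. Thus more than 90% of the oracle's gain is free, although not all of it is. A closed-form weighted average of OLS and a post-selection estimator obtains 90.5%.

Our second result concerns inference. The best one-sided test that is valid without sparsity has, under sparsity, the power of a $z$-test with variance ratio $1-\kappa/2$. So exactly half of the gain is available. At high confidence levels, the same half is available to intervals that are never longer than the OLS interval.

Our third result locates the boundary. These shares are attained for every $k=o(\sqrt n)$. This includes the range $\sqrt n/\log p\ll k\ll\sqrt n$, where the OVB bound of Wüthrich and Zhu (2023) diverges relative to the standard error. If $k/\sqrt n\to\infty$, no gain can be guaranteed.

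The mechanism is that omitted controls add a positive semidefinite matrix to the residual covariance of $(D,Y)$. Its off-diagonal entry drives the OVB and is bounded by its diagonal entries. This inequality underlies sensitivity analysis (Cinelli and Hazlett, 2020). With many controls, the diagonal entries can be estimated at the same rate as $\alpha$, so the inequality carries first-order information.

Frontiers between a restricted and an unrestricted estimator go back to Hodges and Lehmann (1952) and Bickel (1984); see Armstrong et al. (2024) for a recent treatment. When the bias is an unrestricted scalar, as in that literature, no part of the gain is free. Baranchik (1973), Brown (1990) and Spiess (2017) improve on OLS by averaging over random regressors. The results of the last two for a single coefficient use a known regressor mean or a treatment that is unrelated to the controls. We allow arbitrary confounding and obtain matching bounds. Kolesár et al. (2026) quantify the largest possible gain from sparsity and propose a residual test and a Hausman test of it. Our estimators combine close relatives of those two statistics. Cai and Guo (2017) study adaptation to sparsity at the level of rates, whereas all procedures here converge at rate $n^{-1/2}$. Armstrong et al. (2020) and Li and Müller (2021) shorten intervals under a stated bound on the coefficients, which we do not impose.

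## 2 OLS and post-selection estimators

### 2.1 OLS

Let $\Theta$ be the set of all $\theta=(\alpha,\beta,\gamma,\sigma_\eta,\sigma_v)$, where $\sigma_\eta,\sigma_v>0$ are the error standard deviations. Fix a constant $C_1>0$. The sparse class $\Theta_k\subset\Theta$ is defined by
$$\operatorname{card}(\operatorname{supp}\beta\cup\operatorname{supp}\gamma)\le k,\qquad |\alpha|\sigma_v\le C_1\sigma_\eta .$$
There is no condition on the sizes of the non-zero entries of $\beta$ and $\gamma$.

Let $m=n-p$, and let $\hat\alpha$ be the OLS estimator with all controls. Under normal errors, its MSE is $\sigma_\eta^2/\{\sigma_v^2(m-2)\}$. The relative risk of a possibly randomized estimator $\check\alpha$ is
$$\mathrm{RR}(\check\alpha,\theta)=\frac{\mathbb E_\theta(\check\alpha-\alpha)^2}{\mathbb E_\theta(\hat\alpha-\alpha)^2}.$$
We write $A$ for the residual sum of squares of $D$ on $X$, and $B$ for that of $Y$ on $(D,X)$. The OLS standard error is $\hat s=\sqrt{B/(mA)}$. Euclidean and $\ell_1$ norms are denoted by $|\cdot|$ and $|\cdot|_1$.

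### 2.2 Double selection on a pilot projection

We select controls by a form of sample splitting that uses only the column space of $X$. The selection is therefore independent of $\hat\alpha$.

Draw two independent, uniformly distributed $\ell$-dimensional subspaces $\mathcal L_1,\mathcal L_2$ of $\operatorname{col}(X)$, with projections $P_1,P_2$. With $\lambda=5\sqrt{(n/p)\log p}$, compute
$$\hat\gamma\in\arg\min_{x\in\mathbb R^p}\ |P_1(D-Xx)|+\lambda|x|_1,\qquad 
\check\gamma=\hat\gamma+\frac p\ell\,(X^TX)^{-1}X^TP_2(D-X\hat\gamma).$$
This is a square-root Lasso (Belloni et al., 2011), followed by a debiasing step in the spirit of Zhang and Zhang (2014). Keep the $\ell$ controls with the largest $|\check\gamma_j|$. Repeat with $Y$ in place of $D$, and let $\hat I$ be the union of the two sets. The procedure over-selects on purpose.

### 2.3 Combining the two regressions

Let $\mathcal V$ be the orthogonal complement of $\mathcal L_1+\mathcal L_2+\operatorname{col}(X_{\hat I})$ in $\operatorname{col}(X)$. It contains the directions that the short regression omits, and its dimension $q$ lies in $[p-4\ell,p]$. Let $d,y\in\mathbb R^q$ be the coordinates of the projections of $D,Y$ in an orthonormal basis of $\mathcal V$. Define
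$$\bar\alpha=\frac{d^Ty}{|d|^2},\qquad Q=|y-\bar\alpha d|^2,\qquad \kappa_n=\frac q{q+m},\qquad \rho=\sqrt{\kappa_nm}.$$
The short regression puts weight $|d|^2/(A+|d|^2)$ on $\bar\alpha$ and the remaining weight on $\hat\alpha$. We use the version
$$\hat\alpha_s=\hat\alpha+\kappa_n(\bar\alpha-\hat\alpha).$$

Our procedures depend on two standardized $F$-statistics and a Hausman statistic:
$$W_1=\frac\rho{\sqrt2}\Big(\frac{|d|^2/q}{A/m}-1\Big),\quad 
W_2=\frac\rho{\sqrt2}\Big(\frac{Q/q}{B/m}-1\Big),\quad 
W_3=\rho\sqrt{A/B}\,(\bar\alpha-\hat\alpha).$$
A measurable rule $g:\mathbb R^3\to\mathbb R$ defines the estimator
$$\tilde\alpha_g=\hat\alpha+\sqrt{\kappa_n}\,\hat s\,g(W).$$
The rule $g=0$ gives OLS, and $g(w)=w_3$ gives $\hat\alpha_s$.

For $x\in\mathbb R^3$, write $x_0=(x_1+x_2)/\sqrt2$ and $x_\pm=(x_0\pm x_3)/\sqrt2$. Our closed-form estimator is
$$\tilde\alpha^\dagger=(1-\hat w)\hat\alpha+\hat w\hat\alpha_s,\qquad 
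\hat w=\frac12+\frac{1.18-W_0}{2|W_3|}\ \text{ truncated to }[0,1]. \tag{2}$$
We denote its rule by $g^\dagger$.

## 3 Numerical example

Appendix A.2 shows that $W$ is approximately $\mathcal N(h,I_3)$. The vector $h$ measures the omitted variables, $h_3$ is the standardized OVB, and $h$ always lies in the cone
$$\mathcal C=\{h\in\mathbb R^3:\ h_1\ge0,\ h_2\ge0,\ h_3^2\le2h_1h_2\}.$$
The limiting relative risk of $\tilde\alpha_g$ is $1-\kappa+\kappa R(g,h)$, where
$$R(g,h)=\mathbb E\{W_3-g(W)-h_3\}^2,\qquad W\sim\mathcal N(h,I_3).$$

The baseline design of Wüthrich and Zhu (2023) has $\kappa=0.4$, $\beta=\gamma$ and equal error variances. This corresponds to $h_1=h_2=h_3/\sqrt2$. The table reports the limiting relative risks. The entries come from formulas, in particular (3) below, and are not simulations.

| Standardized OVB $h_3$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| OLS | 1 | 1 | 1 | 1 |
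| Post-selection estimator $\hat\alpha_s$ | 0.600 | 1.000 | 2.200 | 7.000 |
| Weighted average $\tilde\alpha^\dagger$ | 0.638 | 0.856 | 0.987 | 0.999 |

## 4 Theoretical analysis

Limits are taken as $n\to\infty$, and $p,k,\ell$ depend on $n$. Assumption 1 is maintained throughout. All proofs are in the appendix.

**Assumption 1.** (i) $\eta\sim\mathcal N(0,\sigma_\eta^2I_n)$ and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent. (ii) $p/n\to\kappa\in(0,1)$. (iii) $X$ is fixed, and $X^TX/n$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$ for a constant $C_0$.

**Assumption 2.** $k\ge1$, $\ell/p\to0$ and $k(p/\ell)^2=o(\sqrt n)$.

Assumption 2 can be met exactly when $k=o(\sqrt n)$, for example by taking $\ell=\lceil p(k/\sqrt n)^{1/4}\rceil$.

### 4.1 The limit problem

For $t\ge0$, define
$$r(t)=\inf\Big\{R(g,0):\ \sup_{h\in\mathcal C}R(g,h)\le1+t\Big\}.$$

**Lemma 1 (Bounds on $r$).** *We have $R(g^\dagger,h)<1$ for all $h\in\mathcal C$, and $R(g^\dagger,0)<0.095$. Moreover, $r(t)>0$ for all $t\ge 0$, and $0.003<r(0)<0.095$.*

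If $\mathcal C$ were replaced by $\mathbb R^3$, admissibility of a normal observation for its mean would give $r(0)=1$. The cone changes this because $h_3=(h_+-h_-)/\sqrt2$ is a difference of two non-negative means. The rule $g^\dagger$ estimates each with a positive floor, which does not increase its risk. Near the origin, the two upward biases cancel.

Estimation of a non-negative normal mean is classical (Katz, 1961). Rukhin (1992) connects it to Stein's (1964) improved variance estimator, which is the univariate ancestor of our construction.

### 4.2 The exact frontier

**Theorem 1 (Frontier).** *Fix $t\ge0$.*

*(i) For any $k$, every sequence of estimators with $\limsup_n\sup_{\Theta}\mathrm{RR}(\check\alpha_n,\theta)\le1+\kappa t$ satisfies*
$$\liminf_n\ \sup_{\Theta_k}\mathrm{RR}(\check\alpha_n,\theta)\ \ge\ 1-\kappa+\kappa\,r(t).$$

*(ii) Under Assumption 2, there are rules $g_n$ such that, for all sufficiently large $n$,*
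$$\mathrm{RR}(\tilde\alpha_{g_n},\theta)<1+\kappa t\quad\text{for every }\theta\in\Theta,$$
*and $\sup_{\Theta_k}\mathrm{RR}(\tilde\alpha_{g_n},\theta)\to1-\kappa+\kappa\,r(t)$.*

The inequality in part (ii) has no remainder term, and the sample size from which it holds does not depend on $\theta$. For $t=0$, the estimator has strictly smaller MSE than OLS under any amount of confounding. Because $r(t)>0$, matching the oracle exactly forces an unbounded worst-case relative risk, as for the estimators in Leeb and Pötscher (2008).

The rules $g_n$ are obtained from near-minimizers of the limit problem. The estimator (2) is explicit and close to the frontier.

**Proposition 1 (Closed-form estimator).** *Under Assumption 2, $\limsup_n\sup_\Theta\mathrm{RR}(\tilde\alpha^\dagger,\theta)\le1$. Uniformly over $\Theta_k$,*
$$\mathrm{RR}(\tilde\alpha^\dagger,\theta)\to1-\kappa+\kappa R(g^\dagger,0)<1-0.905\,\kappa .$$

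**Remark 1.** The risk guarantees over $\Theta$ use only that $X$ has full column rank and that $o(p)$ controls are selected from a pilot of dimension $o(p)$. They hold for any such selection rule. Assumption 1(iii) is needed only to guarantee the gain.

### 4.3 The sparsity boundary

**Theorem 2 (No free gain beyond $\sqrt n$).** *Let $k/\sqrt n\to\infty$. If $\limsup_n\sup_\Theta\mathrm{RR}(\check\alpha_n,\theta)\le1$, then $\sup_{\Theta_k}\mathrm{RR}(\check\alpha_n,\theta)\to1$.*

### 4.4 Key takeaways

There are three regimes.

**Regime (i): $k\ll\sqrt n/\log p$.** Post double Lasso matches the oracle on $\Theta_k$. Full insurance against a failure of sparsity costs less than one tenth of its gain.

**Regime (ii): $\sqrt n/\log p\lesssim k\ll\sqrt n$.** Post double Lasso can have an OVB of order $k\log p/n$, which is not negligible. The free share is nevertheless unchanged, because over-selection on the pilot removes the logarithm.

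**Regime (iii): $k\gg\sqrt n$.** Many small coefficients can imitate a dense model that is far from the boundary of the semidefiniteness constraint. The constraint is then uninformative, and the free share is zero.

## 5 Implications for inference

Let $\sigma_n=\sigma_\eta/(\sigma_v\sqrt m)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z_\tau=\Phi^{-1}(1-\tau)$.

A lower confidence bound $\underline\alpha_n$ is *valid* if $\limsup_n\sup_\Theta\mathbb P_\theta(\underline\alpha_n>\alpha)\le\tau$. For $u>0$, its guaranteed power under sparsity is
$$\Pi_n(u)=\inf_{\Theta_k}\mathbb P_\theta(\underline\alpha_n>\alpha-u\sigma_n).$$
OLS has limiting power $\Phi(u-z_\tau)$, and the oracle has $\Phi(u/\sqrt{1-\kappa}-z_\tau)$.

A sequence of intervals is *safe* if, for all large $n$, it covers $\alpha$ with probability at least $1-\tau$ at every $\theta\in\Theta$ and is in no sample longer than the OLS $t$-interval. Let $\Lambda(\tau)$ be the infimum over safe sequences of
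$$\limsup_n\ \sup_{\Theta_k}\ \frac{\mathbb E_\theta(\text{length})}{\mathbb E_\theta(\text{OLS length})}.$$

**Theorem 3 (Half of the gain for inference).** *Let $0<\tau\le0.3$.*

*(i) Every valid bound satisfies $\limsup_n\Pi_n(u)\le\Phi(u/\sqrt{1-\kappa/2}-z_\tau)$. Under Assumption 2, the bound*
$$\underline\alpha^\dagger=\hat\alpha-\hat s\,\big(z_\tau\sqrt{1-\kappa_n/2}+\sqrt{\kappa_n/2}\;W_-\big)$$
*is valid and attains this power for every $u>0$.*

*(ii) Under Assumption 2,*
$$\frac{z_\tau}{z_{\tau/2}}\sqrt{1-\kappa/2}\le\Lambda(\tau)<1,\qquad\lim_{\tau\to0}\Lambda(\tau)=\sqrt{1-\kappa/2}.$$

*(iii) If $k/\sqrt n\to\infty$, every valid bound satisfies $\limsup_n\Pi_n(u)\le\Phi(u-z_\tau)$, and $\Lambda(\tau)\ge z_\tau/z_{\tau/2}$.*

**Remark 2.** The one-sided OLS $t$-test is uniformly most powerful, and the OLS interval is admissible in a broad class (Kabaila et al., 2010), when $D$ is held fixed. Our risks and coverage probabilities average over $v$, as do the usual guarantees for post double Lasso. Theorems 1 and 3 measure what this averaging is worth.

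## 6 Recommendations for empirical practice

First, when $p$ is a substantial fraction of $n$, a weighted average such as (2) deserves to be considered alongside OLS and post double Lasso.

Second, the gap between the short and long estimates should be read together with the fit of the omitted controls. A rule based on $W_3$ alone obtains no free gain, because $h_3$ ranges over the whole real line.

Third, the standard error of the short regression should not be attached to a procedure meant to be valid without sparsity. By Theorem 3, inference can use only half of the reduction in variance.

## 7 Conclusion

With proportionally many controls, the trade-off between OLS and Lasso-based methods is almost absent for estimation and is halved for inference, up to a sharp boundary at $k\asymp\sqrt n$.

The results have limits. The constant $r(0)$ is characterized and bounded but not computed. The sample sizes needed in Theorems 1(ii) and 3(ii) are not explicit, and we have not assessed the approximations by simulation. The analysis uses normal homoscedastic errors, and the $F$-statistics would have to be modified under heteroscedasticity.

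# Appendix

## Notation

We write $(x)^+=\max(x,0)$, $\pi=\beta+\alpha\gamma$, and $P_X$ for the projection on $\operatorname{col}(X)$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\theta$ or $h$. The orthonormal vectors $e_\pm=(1/2,1/2,\pm1/\sqrt2)$ lie in $\mathcal C$, and $x_\pm=e_\pm^Tx$. For $h\in\mathcal C$, we have $|h_3|\le h_0\le|h|\le\sqrt2h_0$. We put $L=1+|h|$.

## A Proofs for the main results

### A.1 Lemma 1

Let $c^\dagger=1.18/\sqrt2$. Checking the three cases of the truncation in (2) gives
$$g^\dagger(w)=\{(c^\dagger-w_-)^+-(c^\dagger-w_+)^+\}/\sqrt2 .$$
Hence $w_3-g^\dagger(w)=\{\max(w_+,c^\dagger)-\max(w_-,c^\dagger)\}/\sqrt2$. Put $\psi_j(x)=\mathbb E\max(Z,x)^j$ for a standard normal $Z$. Since $W_+$ and $W_-$ are independent,
$$R(g^\dagger,h)=\tfrac12\psi_2(c^\dagger-h_+)+\tfrac12\psi_2(c^\dagger-h_-)-\psi_1(c^\dagger-h_+)\,\psi_1(c^\dagger-h_-). \tag{3}$$
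Here $\psi_1(x)=x\Phi(x)+\phi(x)>0$ and $\psi_2(x)=x\psi_1(x)+1-\Phi(x)$. Also, $\psi_2'(x)=2x\Phi(x)$ and $\psi_2(-\infty)=1$. To five decimals, $\psi_1(c^\dagger)=0.94748$ and $\psi_2(c^\dagger)=0.99259$. Thus $\psi_2<1$ on $(-\infty,c^\dagger]$. As $h_\pm\ge0$ on $\mathcal C$, we obtain $R(g^\dagger,h)<1$. Finally, $R(g^\dagger,0)=\psi_2(c^\dagger)-\psi_1(c^\dagger)^2<0.095$.

For the lower bound, we use the argument of Brown and Low (1996). Let $g$ satisfy the constraint in $r(t)$, and take $h=\sqrt2\,s\,e_+$ with $s>\sqrt{1+t}$. Then $h_3=s$, and the Cauchy–Schwarz inequality gives
$$s-\sqrt{1+t}\le\mathbb E_h\{W_3-g(W)\}\le R(g,0)^{1/2}e^{s^2}.$$
So $r(t)>0$. The choice $t=0$, $s=1.37$ gives $r(0)>0.003$. ∎

### A.2 Preliminary results

**Reduction.** Let $\mathcal F$ be generated by $\mathcal L_1,\mathcal L_2$ and the projections of $D,Y$ on $\mathcal L_1+\mathcal L_2$. It determines $\hat I$ and $\mathcal V$. Given $\mathcal F$, the errors remain independent Gaussian noise on the orthogonal spaces $\mathcal V$ and $\operatorname{col}(X)^\perp$.

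For given $\mathcal V$, the vector $W$ is unchanged by rescaling $D$ and $Y$ and by adding a multiple of $D$ to $Y$. In conditional calculations, we may therefore take $\alpha=0$ and unit variances. Then
$$d=a+v',\qquad y=b+\eta',\qquad \hat\alpha=\xi/\sqrt A .$$
Here $a,b$ are the coordinates in $\mathcal V$ of the projections of $X\gamma/\sigma_v$ and $X\beta/\sigma_\eta$. The variables $v',\eta'\sim\mathcal N(0,I_q)$, $\xi\sim\mathcal N(0,1)$, $A\sim\chi^2_m$ and $B\sim\chi^2_{m-1}$ are independent. In particular, the conditional risk of OLS equals its unconditional risk.

Put $G=|a|^2$ and $H=|b|^2-(a^Tb)^2/(q+G)$, and define
$$h=\rho\Big(\frac G{\sqrt2q},\ \frac H{\sqrt2q},\ \frac{a^Tb}{q+G}\Big).$$
Since $H\ge|b|^2q/(q+G)$, we have
$$h_3^2\,(1+\sqrt2h_1/\rho)\le2h_1h_2, \tag{4}$$
and so $h\in\mathcal C$.

**Lemma 2 (Selection).** *Under Assumption 2, $h\to0$ in probability, uniformly over $\Theta_k$.*

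*Proof.* Assumption 2 implies $k\log p=o(\ell)$. We use Theorem 1 of Raskutti et al. (2010). It states that if $M$ has $\ell$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-c\ell}$,
$$|Mx|\ge\tfrac14\sqrt\ell\,|\Sigma^{1/2}x|-9\big(\max\nolimits_j\Sigma_{jj}\log p\big)^{1/2}|x|_1\quad\text{for all }x\in\mathbb R^p.$$
Represent $\mathcal L_1$ as the row space of a matrix $\mathcal G$ with $\ell$ independent $\mathcal N(0,P_X)$ rows. Its operator norm is at most $2\sqrt p$ with probability tending to one. Taking $M=\mathcal GX$ then gives
$$|P_1Xx|+\lambda|x|_1\ge\tfrac18\sqrt{\ell/p}\,|Xx|\quad\text{for all }x.$$
Let $\Delta=\gamma-\hat\gamma$. Comparing the Lasso objective at $\hat\gamma$ and $\gamma$ gives
$$|P_1X\Delta|+\lambda|\Delta|_1\le2|P_1v|+2\lambda\sqrt{C_0k/n}\,|X\Delta| .$$
Since $\lambda\sqrt{k/n}=o(\sqrt{\ell/p})$, the event $\mathcal E=\{|X\Delta|\le64\sigma_v\sqrt p\}$ has probability tending to one.

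Next,
$$\check\gamma-\gamma=(X^TX)^{-1}X^T\Big\{\Big(\frac p\ell P_2-P_X\Big)X\Delta+\frac p\ell P_2v\Big\}.$$
For unit vectors $x,x'\in\operatorname{col}(X)$, the variable $x^TP_2x'$ has mean $(\ell/p)x^Tx'$ and variance at most $2\ell/p^2$. The rows of $(X^TX)^{-1}X^T$ have squared norm at most $C_0/n$, and $P_2$ is independent of $(\Delta,v)$. Therefore
$$\mathbb E[(\check\gamma_j-\gamma_j)^21_{\mathcal E}]\le C\sigma_v^2/\ell\quad\text{for every }j.$$
At least $\ell-k$ of the $\ell$ retained coordinates have $\gamma_j=0$. Hence $\check\gamma_j^2\le|\check\gamma-\gamma|^2/(\ell-k)$ for $j\notin\hat I$, and
$$\sum_{j\notin\hat I}\gamma_j^2\le\frac{2k|\check\gamma-\gamma|^2}{\ell-k}+2\sum_{j:\gamma_j\ne0}(\check\gamma_j-\gamma_j)^2=O_P\Big(\frac{\sigma_v^2kp}{\ell^2}\Big).$$
The same bound holds for $\pi$, with $\sigma_v^2$ replaced by $\sigma_\eta^2+\alpha^2\sigma_v^2\le(1+C_1^2)\sigma_\eta^2$. Since $\mathcal V$ is orthogonal to the selected controls and $\beta=\pi-\alpha\gamma$, we get
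$$|a|^2+|b|^2=O_P\big(k(p/\ell)^2\big)=o_P(\sqrt n).$$
Finally, $|h|\le C(|a|^2+|b|^2)/\sqrt n$. ∎

In Lemmas 3 and 4, expectations are conditional on $\mathcal F$, and only $\ell/p\to0$ is needed from Assumption 2. We write $U=O_*(x)$ if, for each $j$, there are $C_j,n_j$ such that $\mathbb E|U|^j\le C_jx^j$ for all $n\ge n_j$, all $q\in[p-4\ell,p]$ and all $a,b$. By Hölder's inequality, such bounds can be added and multiplied. Define $J=1+(W_0)^+$ and
$$N=\rho\Big(\frac{|v'|^2/q-A/m}{\sqrt2},\ \frac{|\eta'|^2/q-B/m}{\sqrt2},\ \frac{v'^T\eta'}q-\frac\xi{\sqrt m}\Big).$$
Then $N=O_*(1)$, and the law of $(N,\xi)$ does not depend on $(a,b)$. By the central limit theorem,
$$(N,\xi)\rightsquigarrow(N^\circ,\xi^\circ),\qquad \xi^\circ=\sqrt{1-\kappa}\,Z-\sqrt\kappa N_3^\circ,\qquad (N^\circ,Z)\sim\mathcal N(0,I_4). \tag{5}$$

**Lemma 3 (Expansion).** *Let $\varpi=L/\sqrt n$.*

*(i) $W_j=h_j+N_j+O_*(\sqrt\varpi+|h_j|/\sqrt n)$ for $j=1,2,3$.*

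*(ii) $J=O_*(L)$ and $1/J=O_*(1/L)$. In particular, $\mathbb P(|W|\le K)\le C_{j,K}L^{-j}$ for all fixed $j,K$ and large $n$.*

*(iii) For fixed $K\ge0$, all moments of $(K+|W_3|-W_0)^+$ tend to zero uniformly over $L>n^{1/3}$.*

*Proof.* We first record a fact. If $U\sim\chi^2_\nu(\mu)$ with $\nu\asymp n$, then $U/(\nu+\mu)$ and its reciprocal are both $1+O_*(n^{-1/2})$, uniformly in $\mu$. Indeed, writing $U=(\sqrt\mu+Z)^2+\chi^2_{\nu-1}$ gives
$$U-\nu-\mu=O_*(\sqrt{\nu+\mu}),\qquad \frac{\nu+\mu}U\le2+\frac{\nu+2Z^2}{\chi^2_{\nu-1}}=O_*(1).$$
We also use $(G+H)/n\le C\varpi$.

(i) We have $W_1=(m/A)\{h_1+N_1+O_*(\sqrt{G/n})\}$, which gives the claim for $j=1$.

Let $\Pi$ project orthogonally to $d$, so that $Q=|\Pi b+\Pi\eta'|^2$. For $b\ne0$, we have $|\Pi b|^2=|b|^2|d_\perp|^2/|d|^2$, where $d_\perp$ is the part of $d$ orthogonal to $b$. Applying the fact to $|d_\perp|^2$ and $|d|^2$ shows that $|\Pi b|^2/H$ and its reciprocal are $1+O_*(n^{-1/2})$. Conditioning on $d$ gives
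$$Q=H+|\eta'|^2+O_*(1+\sqrt H+H/\sqrt n),$$
which also holds for $b=0$. This gives the claim for $j=2$.

For $j=3$, write $d^Ty=a^Tb+v'^T\eta'+O_*(|a|+|b|)$. Using $|b|^2\le H(q+G)/q$ and $G/(q+G)\le\sqrt{G/q}$, we get
$$\rho\,\frac{d^Ty}{q+G}=h_3+\rho\,\frac{v'^T\eta'}q+O_*(\sqrt\varpi).$$
Multiply by $(q+G)/|d|^2$, subtract $\rho\xi/\sqrt A$, and multiply by $\sqrt{A/B}$ to obtain $W_3$.

(ii) Part (i) gives $J=O_*(L)$. We claim that $L\le2U(J+\sqrt L)$ for some $U=O_*(1)$.

If $L\le n$, this follows from $W_0=h_0+O_*(\sqrt L)$ and $L\le\sqrt2(1+h_0)$. If $L>n$, note that
$$W_0+\rho=\frac\rho{2q}\Big(\frac{m|d|^2}A+\frac{mQ}B\Big),\qquad h_0+\rho=\frac\rho{2q}\{(q+G)+(q+H)\}.$$
The fact, applied to $Q$ conditionally on $d$, shows that $U=(h_0+\rho)/(W_0+\rho)=O_*(1)$. The claim follows because $h_0\ge L/2$ and $\rho\le\sqrt L$.

Since $2U\sqrt L\le L/2+2U^2$ and $J\ge1$, the claim implies $L/J\le4U+4U^2$. The tail bound follows from Markov's inequality.

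(iii) If $h_2\ge4h_1$, then $|h_3|\le4h_0/5$. Otherwise, (4) gives $|h_3|\le h_0\{1+2h_0/(5\rho)\}^{-1/2}$. In both cases,
$$h_0-|h_3|\ge cL\min(1,\varpi).$$
Suppose $n^{1/3}<L\le n$. Then $L\min(1,\varpi)\ge n^{1/6}(1+\varpi)/2$. By (i), there is $U=O_*(1)$ with
$$(K+|W_3|-W_0)^+\le(1+\varpi)(U-cn^{1/6})^+ .$$
All moments of the right side vanish, because $1+\varpi\le2\sqrt n$.

Suppose $L>n$. By (4), $h_3^2\le\sqrt2\rho h_2$, so $W_3=O_*(L^{3/4})$. The variable of interest is at most $K+|W_3|$ and is zero unless $J\le1+K+|W_3|$. By (ii), this event has probability at most $C_jL^{-j}$ for every $j$. ∎

Let $\mathrm{RR}_n(g)$ be the relative risk of $\tilde\alpha_g$ given $\mathcal F$:
$$\mathrm{RR}_n(g)=\frac{m-2}m\,\mathbb E\big\{\xi\sqrt{m/A}+\sqrt{\kappa_nB/A}\;g(W)\big\}^2 . \tag{6}$$
It is convex in $g$, and its mean is $\mathrm{RR}(\tilde\alpha_g,\theta)$.

**Lemma 4 (Conditional risk).**

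*(i) If $g$ is Lipschitz on $\mathbb R^3$ and bounded on $\mathcal C$, then $\mathrm{RR}_n(g)=1-\kappa+\kappa R(g,h)+o(1)$ uniformly over $L\le n^{1/3}$.*

*(ii) If $g$ is bounded with compact support, then $|\mathrm{RR}_n(g)-1|\le C_gL^{-3}$ for large $n$.*

*(iii) There are $c_0,c_1>0$ such that $g_0(w)=c_0w_3/\{1+(w_0)^+\}^2$ satisfies $\mathrm{RR}_n(g_0)\le1-c_1/L^2$ for large $n$ and all $a,b$.*

*Proof.* (i) By Lemma 3(i), the expression in braces in (6) differs from $\xi+\sqrt\kappa g(h+N)$ by $o(1)$ in mean square. The latter is Lipschitz in $(N,\xi)$ and is $O_*(1)$, uniformly in $h$. Since moments are bounded, the convergence (5) can be realized by a coupling that converges in mean square. Finally, $\mathbb E\{\xi^\circ+\sqrt\kappa g(h+N^\circ)\}^2=1-\kappa+\kappa R(g,h)$.

(ii) Expand the square in (6), and apply the Cauchy–Schwarz inequality and Lemma 3(ii).

(iii) The estimator is $(1-w)\hat\alpha+w\bar\alpha$ with $w=c_0\kappa_n/J^2$, and we take $c_0\le1$. The variables $w,\bar\alpha,A$ are independent of $\xi$, so
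$$\mathrm{RR}_n(g_0)-1=(m-2)\,\mathbb E\Big[\frac{w^2-2w}A+w^2\bar\alpha^2\Big]\le-\frac{c_0\kappa_n(m-2)}{\mathbb E[AJ^2]}+c_0^2\,\mathbb E\frac{m\bar\alpha^2}{J^4}.$$
The last step uses $w\le1$ and Jensen's inequality. Lemma 3(i) gives $\sqrt m\,\bar\alpha=O_*(L)$. By Lemma 3(ii), the right side is at most $(-c\,c_0+Cc_0^2)/L^2$. Take $c_0$ small. ∎

The margin $c_1/L^2$ will absorb all approximation errors. To use it, we must truncate an arbitrary rule at a cost that is an arbitrarily small multiple of $L^{-2}$. We do so with a squared logarithmic cutoff of the kind familiar from admissibility proofs.

**Lemma 5 (Truncation).** *For all $t\ge0$ and $\epsilon,\delta>0$, there is a Lipschitz rule $g$ with compact support such that $R(g,0)\le r(t)+\epsilon$ and $R(g,h)\le1+t+\delta/L^2$ on $\mathcal C$.*

*Proof.* Here $W=h+N^\circ$, and $\|\cdot\|$ is the $L^2$ norm under this law. Fix $\epsilon'\in(0,1)$. Take a rule $f$ with $R(f,0)\le r(t)+\epsilon'$ and $R(f,h)\le1+t$ on $\mathcal C$. Then
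$$\|f\|\le1+\sqrt{1+t},\qquad -2\mathbb E[N_3^\circ f]\le t-\|f\|^2. \tag{7}$$
For $\delta'>0$, let $\chi(x)=(1-\delta'\log(1+|x|))^+$ and $\Delta=\chi(W)-\chi(h)$. With $s=\big||W|-|h|\big|\le|N^\circ|$, we have $|\Delta|\le\delta's(1+s)/L$. Also, $\Delta>0$ only if $|W|<|h|$.

For an integer $0\le j<|h|$, the point $h'=(1-j/|h|)h$ lies in $\mathcal C$. On $\{|W|\le|h|-j\}$, the ratio of the densities with means $h$ and $h'$ is at most $e^{-j^2/2}$. By (7) applied at $h'$,
$$\mathbb E[f^2;\ |W|\le|h|-j]\le Ce^{-j^2/2}.$$
Summing over $j$ bounds $\|f(\Delta)^+\|$. Thus both $\|f(\Delta)^+\|$ and $\|N_3^\circ\Delta\|$ are at most $y=C\delta'/L$.

Put $f_1=(1-\epsilon')\chi^2f$ and $x=\chi(h)\|f\|$. Then $\|f_1\|\le(1-\epsilon')(x+y)$. Moreover,
$$\chi(W)^2=\chi(h)^2+\Delta\{\chi(W)+\chi(h)\},\qquad 0\le\chi(W)+\chi(h)\le2\chi(h)+(\Delta)^+ .$$
Combining these relations with (7) gives
$$\begin{aligned}R(f_1,h)-1&\le(1-\epsilon')\{(1-\epsilon')(x+y)^2+t-x^2+2y(2x+y)\}\\&\le(1-\epsilon')\{t-\epsilon'x^2+6xy+3y^2\}\ \le\ t+12y^2/\epsilon'.\end{aligned}$$
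As $\delta'\to0$, dominated convergence and convexity give $R(f_1,0)\to R((1-\epsilon')f,0)\le r(t)+2\epsilon'$. Choosing first $\epsilon'$ and then $\delta'$ small, we find that $f_1$ satisfies the two required inequalities with $\epsilon/2$ and $\delta/2$.

Finally, $f_1$ has compact support and is square integrable for Lebesgue measure. Approximate it within $\delta''$ in that norm by a smooth $g$ supported in a fixed larger ball. Gaussian decay gives $\|g-f_1\|\le C\delta''/L^2$. Since the risks are bounded on $\mathcal C$, they change by at most $C\delta''/L^2$. Take $\delta''$ small. ∎

**A limit experiment for the lower bounds.** For $x\in\mathbb R^3$, let
$$M(x)=\begin{pmatrix}\sqrt2x_1&x_3\\x_3&\sqrt2x_2\end{pmatrix}.$$
This matrix is positive semidefinite exactly when $x\in\mathcal C$. For $\omega\in\mathbb R^3$, set
$$\alpha=\omega_3/\sqrt m,\qquad \sigma_v^2=1+\sqrt2\omega_1/\sqrt m,\qquad \sigma_\eta^2=1+\sqrt2\omega_2/\sqrt m.$$
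For $h\in\mathcal C$, draw the $p$ coordinate pairs of $(X\gamma,X\pi)$, in an orthonormal basis of $\operatorname{col}(X)$, independently from $\mathcal N(0,M(h)/\sqrt{\kappa m})$. Let $\mathbb P_{\omega,h}$ be the resulting law of the data. It is a mixture over $\Theta$. For $h=0$ and large $n$, it corresponds to a point of $\Theta_k$.

After a rotation, $(D,Y)$ consists of two independent samples of centered Gaussian pairs, of sizes $m$ and $p$. Up to $O(1/m)$, their covariance matrices are
$$I_2+M(\omega)/\sqrt m\qquad\text{and}\qquad I_2+M(\omega+h/\sqrt\kappa)/\sqrt m .$$
The family $\mathcal N(0,I_2+M(x))$ is smooth and has Fisher information $I_3$ at $x=0$. By local asymptotic normality, the limit experiment consists of independent observations
$$U\sim\mathcal N(\omega,I_3),\qquad V\sim\mathcal N\Big(\omega+\frac h{\sqrt\kappa},\ \frac{1-\kappa}\kappa I_3\Big). \tag{8}$$

We use the following standard consequence of Prohorov's theorem and Le Cam's third lemma (van der Vaart, 1998, Theorems 6.6 and 7.10). A sequence of possibly randomized statistics that is tight under $\mathbb P_{0,0}$ has a subsequence that converges in law, under every $\mathbb P_{\omega,h}$, to a single randomized statistic in the experiment (8).

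### A.3 Theorem 1

**Part (i).** Let $\bar r$ be the limit inferior in question, and pass to a subsequence that attains it. Along a further subsequence, $\sqrt m\,\check\alpha_n$ converges in law to a randomized statistic $T$ in (8). Second moments are lower semicontinuous under weak convergence. Hence, for all $\omega$ and all $h\in\mathcal C$,
$$\mathbb E_{\omega,h}(T-\omega_3)^2\le1+\kappa t,\qquad \mathbb E_{\omega,0}(T-\omega_3)^2\le\bar r .$$
The variables $W=\sqrt\kappa(V-U)$ and $S=(1-\kappa)U+\kappa V$ are independent. Their laws are $\mathcal N(h,I_3)$ and $\mathcal N(\mu,(1-\kappa)I_3)$, where $\mu=\omega+\sqrt\kappa h$.

For each $h$, give $\mu$ the prior $\mathcal N(0,s^2I_3)$, and put $\iota=s^2/(s^2+1-\kappa)$. Define a rule $f_s$ by
$$w_3-f_s(w)=\kappa^{-1/2}\,\mathbb E[\iota S_3-T\mid W=w].$$
The right side does not depend on $h$. By Jensen's inequality, the average risk at $h$ is
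$$\iota(1-\kappa)+\mathbb E(T-\iota S_3+\sqrt\kappa h_3)^2\ \ge\ \iota(1-\kappa)+\kappa R(f_s,h).$$
As $s\to\infty$, it follows that $\sup_{\mathcal C}R(f_s,h)\le1+t+o(1)$ and $1-\kappa+\kappa R(f_s,0)\le\bar r+o(1)$.

The $f_s$ are bounded in $L^2(\mathcal N(0,I_3))$. By weak compactness and Mazur's lemma, suitable convex combinations with $s\to\infty$ converge almost everywhere to a rule $f$. Convexity and Fatou's lemma give $\sup_{\mathcal C}R(f,h)\le1+t$ and $1-\kappa+\kappa R(f,0)\le\bar r$. Since $R(f,0)\ge r(t)$, the claim follows.

**Part (ii).** Fix $\epsilon\in(0,1)$, and take $g$ from Lemma 5 with $\delta=\epsilon c_1/4$. By Lemma 4(ii), $\mathrm{RR}_n(g)\le1+\delta/L^2$ whenever $L\ge L_0:=C_g/\delta$. For $L\le L_0$, the error in Lemma 4(i) is eventually below $\delta/L_0^2$. So for all large $n$ and all $a,b$,
$$\mathrm{RR}_n(g)\le1+\kappa t+2\delta/L^2 .$$
Let $g^\epsilon=(1-\epsilon)g+\epsilon g_0$. By convexity and Lemma 4(iii),
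$$\mathrm{RR}_n(g^\epsilon)\le1+\kappa t-\frac{\epsilon c_1}{2L^2}.$$
Averaging over $\mathcal F$ gives $\mathrm{RR}(\tilde\alpha_{g^\epsilon},\theta)<1+\kappa t$ for every $\theta$.

The conditional risks are uniformly bounded, and $R(g,\cdot)$ is continuous. Lemmas 2 and 4 therefore give
$$\limsup_n\sup_{\Theta_k}\mathrm{RR}(\tilde\alpha_{g^\epsilon},\theta)\le1-\kappa+\kappa r(t)+2\epsilon .$$
Take $g_n=g^{\epsilon_n}$ with $\epsilon_n\to0$ slowly enough that both conclusions persist. Part (i) supplies the matching lower limit. ∎

### A.4 Proposition 1

The rule $g^\dagger$ is Lipschitz and is bounded on $\mathcal C$. For $L\le n^{1/3}$, Lemmas 1 and 4(i) give $\mathrm{RR}_n(g^\dagger)\le1+o(1)$ uniformly. Next, $|g^\dagger(w)|\le(1.18+|w_3|-w_0)^+/2$. So Lemma 3(iii) and (6) give $\mathrm{RR}_n(g^\dagger)=1+o(1)$ uniformly over $L>n^{1/3}$. This proves the first claim. The second follows from Lemmas 1, 2 and 4(i) by bounded convergence. ∎

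### A.5 Theorem 2

**Preliminary.** We show that a sparse prior can imitate a dense one. The method is the second moment argument from signal detection (e.g., Ingster et al., 2010). We may assume $k\le p$.

Fix $K>0$, and put $f=k/(2p)$ and $\mu=K/(f\sqrt m)$, so that $\mu\to0$. Set $\alpha=0$ and $\sigma_v=\sigma_\eta=1$. Draw independent Bernoulli$(f)$ variables $s_1,\dots,s_p$. Given $s$, draw all $\gamma_j,\beta_j$ independently from $\mathcal N(0,s_j\mu/n)$. This prior gives $\Theta_k$ probability tending to one. Given $s$, the vectors $D$ and $Y$ are independent $\mathcal N(0,I_n+\Gamma_s)$, where
$$\Gamma_s=\frac\mu nX\operatorname{diag}(s)X^T,\qquad \bar\Gamma=\mathbb E\Gamma_s=\frac K{n\sqrt m}XX^T .$$
These matrices have operator norm at most $C_0\mu$, and $\operatorname{tr}\bar\Gamma^2=O(1)$.

Let $\mathcal R_\Gamma$ be the likelihood ratio of two independent $\mathcal N(0,I_n+\Gamma)$ vectors against $\Gamma=0$. A Gaussian integral gives $\mathbb E_0[\mathcal R_\Gamma\mathcal R_{\Gamma'}]=\det(I_n-\Gamma\Gamma')^{-1}$. For our matrices, the eigenvalues of $\Gamma\Gamma'$ are non-negative and uniformly $o(1)$. Therefore
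$$e^{\operatorname{tr}\Gamma\Gamma'}\le\mathbb E_0[\mathcal R_\Gamma\mathcal R_{\Gamma'}]\le e^{(1+o(1))\operatorname{tr}\Gamma\Gamma'} .$$
Let $s'$ be an independent copy of $s$, and put $\Sigma=X^TX/n$. Then $\operatorname{tr}\Gamma_s\Gamma_{s'}=\mu^2\sum_{j,l}s_js_l'\Sigma_{jl}^2$ and $\sum_l\Sigma_{jl}^2\le C_0^2$. Whenever $x_j\ge0$ and $\max_jx_j\to0$,
$$\mathbb E\exp\Big(\sum\nolimits_js_jx_j\Big)\le\exp\Big\{(1+o(1))f\sum\nolimits_jx_j\Big\}.$$
Apply this first to $s$ and then to $s'$. For $\mathcal R=\mathbb E_s\mathcal R_{\Gamma_s}$, it gives $\mathbb E_0\mathcal R^2\le e^{\operatorname{tr}\bar\Gamma^2}+o(1)$. The same bound holds for $\mathbb E_0\mathcal R_{\bar\Gamma}^2$, while Jensen's inequality gives $\mathbb E_0[\mathcal R\mathcal R_{\bar\Gamma}]\ge e^{\operatorname{tr}\bar\Gamma^2}$. Hence $\mathbb E_0(\mathcal R-\mathcal R_{\bar\Gamma})^2\to0$.

So the law $\mathbb Q_0$ of two independent $\mathcal N(0,I_n+\bar\Gamma)$ vectors is within $o(1)$ in total variation of a mixture over $\Theta_k$ with $\alpha=0$ and unit variances. This remains true if $K=K_n\to\infty$ slowly enough.

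**Main proof.** Let $E=M((0,0,1))$. For $u\in\mathbb R$, set $\alpha=u/\sqrt m$, $\sigma_v=1$ and $\sigma_\eta^2=1-u^2/m$. Draw the stacked vector $(X\gamma,X\pi)$ from the centered normal law with covariance
$$I_2\otimes\bar\Gamma-\frac u{\sqrt m}E\otimes P_X .$$
This matrix is positive semidefinite once $K_n\ge C_0|u|$. Let $\mathbb Q_u$ be the law of the data.

Under $\mathbb Q_u$, the projection of the data on $\operatorname{col}(X)$ has a law that does not depend on $u$. It is independent of the other $m$ coordinate pairs, which are i.i.d. $\mathcal N(0,I_2+uE/\sqrt m)$. The limit experiment is therefore a single observation from $\mathcal N(u,1)$, $u\in\mathbb R$.

Every subsequence has a further subsequence along which $\sqrt m\,\check\alpha_n$ converges in law to a randomized estimator $T$ with $\mathbb E_u(T-u)^2\le1$ for all $u$. A normal observation is admissible for its mean under squared loss (Blyth, 1951), so $\mathbb E_0T^2=1$. Under the sparse mixture, $\sqrt m\,\check\alpha_n$ has the same limit law as under $\mathbb Q_0$. Lower semicontinuity gives $\liminf_n\sup_{\Theta_k}\mathrm{RR}\ge1$. The reverse inequality holds by assumption. ∎

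### A.6 Theorem 3

**Impossibility statements.** In (8), put $s=\sqrt2u/(2-\kappa)$ and take
$$\omega=-s\,e_++(1-\kappa)s\,e_-,\qquad h=\sqrt\kappa\,s\,e_+ .$$
Then $\omega_3=-u$. The squared Mahalanobis distance from $(0,0)$ is
$$|\omega|^2+\frac\kappa{1-\kappa}\Big|\omega+\frac h{\sqrt\kappa}\Big|^2=s^2(2-\kappa)=\frac{u^2}{1-\kappa/2}.$$
By the Neyman–Pearson lemma, an event with limiting probability at most $\tau$ under $\mathbb P_{\omega,h}$ has limiting probability at most $\Phi(u/\sqrt{1-\kappa/2}-z_\tau)$ under $\mathbb P_{0,0}$. Applied to $\{\underline\alpha_n>-u/\sqrt m\}$, this gives the power bound in (i).

Exchanging $e_+$ and $e_-$ covers $\omega_3=u$. For a safe interval $CI$, Pratt's (1961) identity and Fatou's lemma give
$$\sqrt m\,\mathbb E_{0,0}(\text{length})=\int\mathbb P_{0,0}\Big(\frac u{\sqrt m}\in CI\Big)du\ge2\int_0^\infty\Phi\Big(z_\tau-\frac u{\sqrt{1-\kappa/2}}\Big)du-o(1).$$
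The right side is at least $2z_\tau\sqrt{1-\kappa/2}-o(1)$. For OLS, the left side tends to $2z_{\tau/2}$. This is the lower bound in (ii).

The same two arguments, applied to the laws $\mathbb Q_u$ of Appendix A.5, prove (iii).

**Attainment in (i).** Given $\mathcal F$, the event $\underline\alpha^\dagger>\alpha-u\sigma_n$ is
$$\xi\sqrt{m/B}-\sqrt{\kappa_n/2}\,W_->z_\tau\sqrt{1-\kappa_n/2}-u\sqrt{A/B}.$$
By (5), $\xi^\circ-\sqrt{\kappa/2}\,N_-^\circ\sim\mathcal N(0,1-\kappa/2)$. Take $u=0$. For $L\le n^{1/3}$, Lemma 3(i) and $h_-\ge0$ bound the probability by $\tau+o(1)$. For $L>n^{1/3}$, Lemma 3(iii) shows that $W_-\to\infty$ in probability. Both statements are uniform, so the bound is valid. For $u>0$, Lemmas 2 and 3(i) give the stated power uniformly over $\Theta_k$.

**Attainment in (ii).** We condition on $\mathcal F$ and put $z=z_{\tau/2}>1$. The OLS interval is $\hat\alpha\pm\zeta_n\hat s$ with $\zeta_n\to z$. Let $V=\zeta_n\sqrt{B/m}$ and $\Psi(x,\mu)=\Phi(\mu-x)+\Phi(-\mu-x)$. Then $\mathbb E\Psi(V,0)=\tau$. Constants below do not depend on $z$, although the required sample size does.

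*Step 1: a shorter interval with spare coverage.* Fix an integer $j\ge3$. Let $\epsilon=c_je^{-z^2/j}$, where $c_j$ is small enough that $\epsilon\le1/(2z^2)$ for all $z\ge1$. With $w=\epsilon/J^2$, define
$$CI_1=(1-w)\hat\alpha+w\bar\alpha\ \pm\ (1-w/2)\zeta_n\hat s .$$
Given everything except $\xi$, its non-coverage probability is at most $\Psi(x,\mu)$, where
$$x=(1+w/2)V,\qquad \mu=\frac{w\sqrt A\,\bar\alpha}{1-w}=O_*(\epsilon/L).$$
The event $\mathcal E=\{|V-z|\le1/(2z)\}$ has probability tending to one, and on it $|x-z|\le1/z$. The function $\Psi$ is even in $\mu$, and
$$\partial_\mu^2\Psi=(x-\mu)\phi(x-\mu)+(x+\mu)\phi(x+\mu).$$
This is always at most $1/2$. On $\mathcal E$, it is at most $Cz\phi(z)$ for $|\mu|\le1/z$. Hence
$$\Psi(x,\mu)-\Psi(V,0)\le-c\,z\phi(z)\,w1_{\mathcal E}+Cz\phi(z)\mu^2+\mu^21_{\mathcal E^c}+\mu^2|z\mu|^j .$$
By the Cauchy–Schwarz inequality, $\mathbb E[w1_{\mathcal E}]\ge\epsilon\,\mathbb P(\mathcal E)^2/\mathbb EJ^2$. So the mean of the right side is at most
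$$\frac\epsilon{L^2}\big\{-c\,z\phi(z)+C\epsilon z\phi(z)+o(1)+C_jz^j\epsilon^{j+1}\big\}.$$
For $c_j$ small enough and $n$ large, we obtain
$$\mathbb P(\alpha\notin CI_1)\le\tau-c_j'\,e^{-z^2/2-z^2/j}/L^2,\qquad c_j'>0. \tag{9}$$
Thus $CI_1$ is safe. By Lemmas 2 and 3(i), its length ratio on $\Theta_k$ tends to $1-(\epsilon/2)\,\mathbb E\{1+(N_0^\circ)^+\}^{-2}$. This proves $\Lambda(\tau)<1$.

*Step 2: spending the spare coverage.* Fix $K>0$ and $\varsigma\in(\sqrt{1-\kappa/2},1)$. Choose $j$ such that $\varsigma^2/(2-\kappa)>1/2+4/j$. Let $CI_2=\hat\alpha\pm\varsigma\zeta_n\hat s$ if $|W|\le K$, and $CI_2=CI_1$ otherwise. Relative to $CI_1$, non-coverage increases by at most
$$p_n=\mathbb P(|W|\le K,\ |\xi|>\varsigma V).$$

If $L>e^{z^2/j}$, Lemma 3(ii) gives $p_n\le C_{j,K}L^{-j-2}\le C_{j,K}e^{-z^2}/L^2$.

If $L\le e^{z^2/j}$, Lemma 3(i) and (5) give, uniformly,
$$p_n\le\mathbb P(|h+N^\circ|\le K+1,\ |\xi^\circ|\ge\varsigma z-1)+o(1).$$
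On this event, $|h_3|\le h_0$ implies $|N_3^\circ|\le|N_0^\circ|+2(K+1)$. Therefore
$$|\xi^\circ|\le\sqrt{1-\kappa}\,|Z|+\tfrac12\sqrt\kappa\,(|N_3^\circ|+|N_0^\circ|)+K+1 .$$
The random part is a maximum of eight centered normal variables, each with variance $1-\kappa/2$. For $z$ large and then $n$ large,
$$p_n\le8\,\Phi\Big(-\frac{\varsigma z-K-2}{\sqrt{1-\kappa/2}}\Big)+o(1)\le e^{-z^2/2-4z^2/j}\le e^{-z^2/2-2z^2/j}/L^2 .$$

In both cases, $p_n$ is below the margin in (9) once $z$ is large. So $CI_2$ is safe for all sufficiently small $\tau$. Its limiting length ratio on $\Theta_k$ is at most $\varsigma+\mathbb P(|N^\circ|>K)$. Letting $K\to\infty$ and $\varsigma\downarrow\sqrt{1-\kappa/2}$ gives $\limsup_{\tau\to0}\Lambda(\tau)\le\sqrt{1-\kappa/2}$. Since $z_\tau/z_{\tau/2}\to1$, this matches the lower bound. ∎
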